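\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\def\mD{{\bm{D}}}
\def\mG{{\bm{G}}}
\def\mX{{\bm{X}}}
\def\mZ{{\bm{Z}}}
\def\mDelta{{\bm{\Delta}}}
\def\ve{{\bm{e}}}
\def\vg{{\bm{g}}}
\def\vq{{\bm{q}}}
\def\vv{{\bm{v}}}
\def\vw{{\bm{w}}}
\def\vx{{\bm{x}}}
\title{Rotate and Sweep: A Short Proof of Optimality for\\ Non-Parametric Fine-Tuning of Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of nearest neighbor retrieval can be raised by moving the stored embeddings towards the queries they should answer. NUDGE-N, due to Zeighami, Wellmer and Parameswaran, does so while keeping the embeddings normalized, and their main theorem gives a closed-form optimal update together with a fast algorithm for its step size. The existing proof goes through a four-case analysis of KKT conditions and a six-case analysis of an inequality with radicals. We present a short proof that measures the step size as an angle. \textit{The update rule then follows from one application of Cauchy--Schwarz, and the step size from intersecting lines with a circle and sweeping over the crossings.} We also repair a gap in the existing running time analysis. We prove the stated bound in every dimension for fixed-precision inputs, and in at least logarithmic dimension for arbitrary real inputs. Some such qualification is necessary: we show that the bound is false for real inputs in dimension three in the algebraic computation tree model.
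\end{abstract}

\section{Introduction}
A dense retrieval system stores $n$ records as vectors in $\R^d$ and answers a query with the records that have the largest inner product with it. \citet{nudge} proposed NUDGE, which fine-tunes such a system by editing the stored vectors. Within a budget $\gamma$, each vector is made as similar as possible to its training queries, and $\gamma$ is chosen to answer the most validation queries correctly. NUDGE-M imposes only the budget. NUDGE-N, the more accurate variant in their experiments, also keeps every vector on the unit sphere. Their Theorem~3, our main subject, states that NUDGE-N solves this bi-level problem exactly, in closed form, at about the cost of one pass over the training and validation data.

The existing proof has three parts. It (1) relaxes the sphere to a ball and solves the KKT conditions in four cases, one of which requires solving a quadratic for a multiplier and excluding one of its roots; (2) compares pairs of records using a six-case table for the sign of $a\sqrt{\gamma(4-\gamma)}+b\gamma+c$; and (3) forms, for each validation query, the set of budgets at which it is answered correctly, and sorts the endpoints of these sets. Parts (1) and (2) take several pages. Part (3) is analyzed as though each set had $O(1)$ endpoints, whereas a set can consist of $n$ separate intervals.

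\begin{table}[t]
\centering
\begin{tabular}{p{3.1cm} p{5.2cm} p{5.2cm}}
\toprule
\textbf{Step} & \textbf{Existing proof} & \textbf{This proof}\\\midrule
Update rule & Relaxation, four KKT cases & Cauchy--Schwarz\\
Comparing records & Four-case system, six-case sign table & A line meets a circle\\
Unchanged records & Further systems of inequalities & Rotation by angle zero\\
Choosing $\gamma$ & Intersect per query, then sweep & One sweep with counters\\
Cost of sorting & Endpoints undercounted & Merge sort or radix sort\\\bottomrule
\end{tabular}
\caption{The two proofs of the NUDGE-N theorem.}
\label{tab:overview}
\end{table}

We present a proof that replaces the budget by the angle $t$ with $\gamma=2-2\cos t$. In this variable, \textit{every record rotates towards its training queries at unit speed and stops on arrival}. This one description covers both branches of the update rule, as well as the records that never move. It also makes every score a piecewise affine function of the point $(\cos t,\sin t)$, so that comparing two records amounts to cutting a circle with at most three lines. Table~\ref{tab:overview} compares the two proofs.

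\textbf{Contributions and Overview}. Theorems~\ref{thm:hard}--\ref{thm:n} are numbered as in \citet{nudge}, and our proofs use no result of that paper.
\begin{itemize}
\item We give a short proof of the NUDGE-N theorem, including a complete running time analysis (Sec.~\ref{sec:n}; the proof is in Appx.~\ref{appx:n}).
\item For completeness, we prove the two companion theorems, on NP-hardness and on NUDGE-M, in a few lines each (Secs.~\ref{sec:unconstrained} and \ref{sec:m}).
\item We prove an $\Omega(n\log n)$ lower bound, which shows that the running time of NUDGE-N depends on the model of computation (Sec.~\ref{sec:lower}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation}. We write $[s]=\{1,\dots,s\}$, $\norm{\cdot}$ for the Euclidean norm, and $\ve_k$ for the standard basis vectors. The records are the rows $\mD_j$ of $\mD\in\R^{n\times d}$. There are $n_T$ training queries and $n_V\geq1$ validation queries, each a vector in $\R^d$ labeled with the index of its answer. The $i$-th validation query is $\vq_i$ and its label is $y_i\in[n]$. Let $\mG_j$ be the sum of the training queries labeled $j$, and let $\vg_j=\mG_j/\norm{\mG_j}$, with $\vg_j=\bm0$ if $\mG_j=\bm0$.

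\textbf{Fine-Tuning}. Fine-tuning replaces $\mD$ by $\mD+\mDelta$. We say that a record $j\neq y_i$ \textit{blocks} query $i$ if
\begin{equation}\label{eq:block}
\vq_i\cdot(\mD_j+\mDelta_j)\geq\vq_i\cdot(\mD_{y_i}+\mDelta_{y_i}).
\end{equation}
A query is answered correctly if no record blocks it, and the \textit{accuracy} of $\mDelta$ is the number of validation queries answered correctly. The \textit{training similarity} of $\mDelta$ is the sum of the inner products of the training queries with their fine-tuned answers, which equals $\sum_j\mG_j\cdot(\mD_j+\mDelta_j)$.

\textbf{Running Time}. \citet{nudge} do not specify a model of computation. We charge one unit for an arithmetic operation, square root, comparison or array access. Let $L=(n+n_T+n_V)d$ be the number of input coordinates. An input has \textit{fixed precision} if its coordinates, before any normalization, are integers of $O(\log L)$ bits. This is the usual assumption that a number occupies $O(1)$ machine words, and after rescaling it covers any fixed floating-point format. For such inputs only, we also allow rounding a number of size $L^{O(1)}$ down to an integer.

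\section{Non-Parametric Embedding Fine-Tuning}
We recall the unconstrained problem in Sec.~\ref{sec:unconstrained} and the two constrained problems in Sec.~\ref{sec:approaches}. Full proofs are in Appx.~\ref{appx:proofs}.

\subsection{The Unconstrained Problem}\label{sec:unconstrained}
\textit{MaxA-EFT} asks for a $\mDelta\in\R^{n\times d}$ of maximum accuracy.
\begin{theorem}\label{thm:hard}
Solving MaxA-EFT is NP-hard, even with $n=2$.
\end{theorem}
Appx.~\ref{appx:hard} gives a direct reduction from Feedback Arc Set.

\subsection{NUDGE Approaches}\label{sec:approaches}
Both approaches restrict $\mDelta$ to the maximizers of training similarity under a budget. A row with $\mG_j=\bm0$ has no effect on this objective, and, as in \citet[Appx.~B.2--B.3]{nudge}, we require $\mDelta_j=\bm0$ for it. Without this convention both problems below are NP-hard (Appx.~\ref{appx:hard}).

\subsubsection{NUDGE-M: Moving Along a Ray}\label{sec:m}
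\textbf{Optimization Formulation}. Let $\texttt{MaxS-M}(\gamma)$ be the set of maximizers of training similarity subject to $\norm{\mDelta_j}\leq\gamma$ for all $j$. \textit{BiMax-M} maximizes accuracy over all $\gamma\geq0$ and $\mDelta\in\texttt{MaxS-M}(\gamma)$.

\begin{theorem}\label{thm:m}
BiMax-M has an optimal solution $\mDelta_j=\gamma^*\vg_j$, which can be computed on every real input in time $O(n_V(nd+\log n_V)+n_Td)$.
\end{theorem}
Each record travels along a ray, so Eq.~\ref{eq:block} is linear in $\gamma$, and a sweep finds the budget at which the fewest queries are blocked (Appx.~\ref{appx:m}).

\subsubsection{NUDGE-N: Moving Along a Great Circle}\label{sec:n}
\textbf{Optimization Formulation}. Here the rows of $\mD$ are first normalized. Let $\texttt{MaxS-N}(\gamma)$ be the set of maximizers of training similarity subject to
\begin{equation}\label{eq:constraints}
\norm{\mDelta_j}^2\leq\gamma,\qquad\norm{\mD_j+\mDelta_j}=1\qquad\forall j\in[n].
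\end{equation}
\textit{BiMax-N} maximizes accuracy over all $\gamma\geq0$ and $\mDelta\in\texttt{MaxS-N}(\gamma)$. \citet[Appx.~B.3]{nudge} reset $\mG_j$ to $\bm0$ whenever $\mG_j\cdot\mD_j<0$. Our proof applies with this convention. It also applies if the reset is made only when $\vg_j=-\mD_j$, where the direction of rotation is undefined.

\begin{theorem}\label{thm:n}
For some $\gamma^*\in[0,4]$, BiMax-N has an optimal solution whose rows with $\mG_j\neq\bm0$ are
\begin{equation}\label{eq:update}
\mDelta_j=\begin{cases}
\vg_j-\mD_j,&\text{if }\vg_j\cdot\mD_j\geq1-\frac{\gamma^*}{2},\\[3pt]
\frac{\sqrt{\gamma^*(4-\gamma^*)}}{2}\mZ_j-\frac{\gamma^*}{2}\mD_j,&\text{otherwise,}
\end{cases}
\qquad
\mZ_j=\frac{\mG_j-(\mD_j\cdot\mG_j)\mD_j}{\norm{\mG_j-(\mD_j\cdot\mG_j)\mD_j}}.
\end{equation}
This solution can be computed in time
\begin{equation}\label{eq:time}
O(n_V(nd+\log n_V)+n_Td)
\end{equation}
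on every fixed-precision input, and on every real input with $d\geq\log_2(nn_V)$. On the remaining real inputs, it can be computed in time $O(n_Vn\log(nn_V)+n_Td)$.
\end{theorem}

Eq.~\ref{eq:constraints} confines the $j$-th record to a spherical cap around $\mD_j$. The best point of the cap is reached by walking along the great circle towards $\vg_j$. The walk ends at $\vg_j$ or at the rim of the cap, and these are the two branches of Eq.~\ref{eq:update}. As the caps grow, a given record blocks a given query during $O(1)$ closed intervals. We pass all of these intervals to the same sweep as for NUDGE-M, with no need to combine them first.

\section{Running Time on Real Inputs}\label{sec:lower}
\citet{nudge} state Eq.~\ref{eq:time} without mentioning precision or dimension. Their experiments meet both conditions of Theorem~\ref{thm:n}, either of which suffices: the embeddings are machine numbers, and $d\geq384$ while $\log_2(nn_V)<37$. The next theorem, which is not needed for the proof of Theorem~\ref{thm:n}, shows that the conditions cannot simply be removed. It concerns \textit{algebraic computation trees}, which model algorithms that access real numbers through $+,-,\times,\div$, square roots and comparisons.

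\begin{theorem}\label{thm:lower}
Consider BiMax-N on real inputs with $d=3$, $n_V=1$, $n_T=n$ and $\mG_j\cdot\mD_j\geq0$ for all $j$. The set of budgets at which the validation query is answered correctly can have $n$ connected components, and every algebraic computation tree that solves the problem has depth $\Omega(n\log n)$.
\end{theorem}
For these parameters, Eq.~\ref{eq:time} reads $O(n)$. In our construction (Appx.~\ref{appx:lower}), the score of the correct answer rises slowly. Each other record overtakes it, stops, and is overtaken again, at times of our choosing.

\section{Related Work}
The problems, the update rules and the statements of Theorems~\ref{thm:hard}--\ref{thm:n}, apart from the treatment of the model of computation, are due to \citet{nudge}. We keep their plan of solving the inner problem row by row and then sweeping over the budget. We also keep their two-record construction for hardness, which they apply to the maximum feasible subsystem problem \citep{amaldi}, of which the acyclic subgraph problem is a standard special case. We know of no other proof of Theorem~\ref{thm:n}.

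The tools we use are classical and fall into two groups. The first is spherical geometry. The maximum value in Lemma~\ref{lem:cap} is the cone bound of \citet[Theorem~4.2]{ram} for a ball of radius zero; we additionally need the maximizer and its uniqueness. The path of a record is spherical linear interpolation \citep{shoemake}. \citet{ricci} apply this interpolation to query embeddings, use the fact that inner products along it are sinusoids, and select the step on a grid.

The second group is algorithmic. Minimizing a top-1 error count exactly by sorting its breakpoints is the line search of \citet{och}. The root separation argument in Lemma~\ref{lem:sort} is a crude form of that of \citet{bfms}. Lower bounds for unions of intervals go back to \citet{fredman}, and ours rests on the theorem of \citet{benor}. Our part in Theorem~\ref{thm:lower} is to realize an arbitrary union of intervals inside BiMax-N.

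\section{Conclusion}
We gave a short proof of the NUDGE-N theorem by viewing its update as a rotation that stops on arrival. The proof needs no relaxation, multipliers or sign tables, and it allows obtuse angles between a record and its training queries. It establishes the stated running time for all fixed-precision inputs, and for real inputs outside a low-dimensional range that contains a counterexample in the algebraic model. We leave open the exact complexity in that range when there are many validation queries.

\appendix
\section{Appendix Overview}
\begin{itemize}
\item Appx.~\ref{appx:hard}--\ref{appx:lower} prove Theorems~\ref{thm:hard}--\ref{thm:lower}, in order.
\item Appx.~\ref{appx:lemmas} proves the four lemmas stated along the way.
\end{itemize}
The proof of the main theorem is Appx.~\ref{appx:n} together with Lemmas~\ref{lem:sweep}--\ref{lem:block}. Lemma~\ref{lem:sort} is needed only for the running time when $d<\log_2(nn_V)$.

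\section{Proofs}\label{appx:proofs}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{appx:hard}
Finding a largest acyclic set of arcs in a directed graph, the complement of a smallest feedback arc set, is NP-hard \citep{karp}. Given a graph on $[p]$, let $\mD_1=\mD_2=\ve_{p+1}\in\R^{p+1}$, and for each arc $(u,v)$ create the query $\ve_u-\ve_v$ with label $1$. With $\vx=\mDelta_1-\mDelta_2$, this query is answered correctly exactly when $x_u>x_v$. Hence the correctly answered arcs form an acyclic set. Conversely, all arcs of a given acyclic set are answered correctly if $\mDelta_2=\bm0$ and $\mD_1+\mDelta_1$ is a unit vector whose first $p$ coordinates strictly decrease along a topological order.\qed

The last $\mDelta$ satisfies the constraints of both bi-level problems with $\gamma=4$. Taking $\mG=\bm0$ therefore shows that both would be NP-hard if rows with $\mG_j=\bm0$ were free to move.

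\subsection{Proof of Theorem~\ref{thm:m}}\label{appx:m}
\textbf{Finding \texttt{MaxS-M}}. The objective and the constraints separate over the rows. If $\mG_j\neq\bm0$ and $\norm{\mDelta_j}\leq\gamma$, Cauchy--Schwarz gives $\vg_j\cdot\mDelta_j\leq\gamma$, with equality exactly at $\mDelta_j=\gamma\vg_j$.

\textbf{Solving BiMax-M}. Eq.~\ref{eq:block} is now linear in $\gamma$. So the set of budgets at which $j$ blocks $i$ is empty or has the form $[0,a]$ or $[b,\infty)$. For each query, keep only the interval with the largest $a$ and the one with the smallest $b$, and label them with the query. An optimal $\gamma^*$ is then given by the following lemma.

\begin{lemma}\label{lem:sweep}
Let $\Gamma$ be $[0,4]$ or $[0,\infty)$. Suppose we are given $m$ closed subintervals of $\Gamma$, each with a label in $[n_V]$, and their endpoints in sorted order. Then a point of $\Gamma$ covered by the fewest distinct labels can be found in time $O(m+n_V)$.
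\end{lemma}

\textbf{Time Complexity}. Forming $\mG$, the intervals and the output costs $O(n_Td+n_Vnd)$. There are $m\leq2n_V$ intervals, and merge sort orders their endpoints in time $O(m\log m)$.\qed

\subsection{Proof of Theorem~\ref{thm:n}}\label{appx:n}
\textbf{Setup}. Unit vectors at angle $s$ have squared distance $2-2\cos s\leq4$. We may therefore restrict to $\gamma\in[0,4]$ and write $\gamma=2-2\cos t$ with $t\in[0,\pi]$, so that
\begin{equation}\label{eq:angle}
\cos t=1-\frac{\gamma}{2},\qquad\sin t=\frac{\sqrt{\gamma(4-\gamma)}}{2}.
\end{equation}
Eq.~\ref{eq:constraints} says that $\mD_j+\mDelta_j$ is a unit vector within angle $t$ of $\mD_j$. For $\mG_j\neq\bm0$, let $\theta_j\in[0,\pi)$ be the angle between $\mD_j$ and $\vg_j$. For $\mG_j=\bm0$, let $\theta_j=0$. Set $\mZ_j=\bm0$ if $\theta_j=0$; otherwise $\mZ_j$ is the unit vector orthogonal to $\mD_j$ from Eq.~\ref{eq:update}. Define
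\begin{equation}\label{eq:path}
\mX_j(t)=\cos(\min\{t,\theta_j\})\,\mD_j+\sin(\min\{t,\theta_j\})\,\mZ_j.
\end{equation}
If $\mG_j=\bm0$, then $\mX_j(t)=\mD_j$ for all $t$. Otherwise, $\mX_j(\theta_j)=\vg_j$.

\textbf{Finding \texttt{MaxS-N}}. The problem separates over the rows, and each row is settled as follows.

\begin{lemma}\label{lem:cap}
If $\mG_j\neq\bm0$, then $\mX_j(t)$ is the unique maximizer of $\vg_j\cdot\vx$ over the unit vectors $\vx$ within angle $t$ of $\mD_j$.
\end{lemma}

Thus the only element of $\texttt{MaxS-N}(\gamma)$ is $\mDelta=\mX(t)-\mD$. By Eq.~\ref{eq:angle}, this is Eq.~\ref{eq:update} at budget $\gamma$, the two branches being $t\geq\theta_j$ and $t<\theta_j$.

\textbf{Solving BiMax-N}. For $j\neq y_i$, let $B_{ij}$ be the set of $\gamma\in[0,4]$ at which $j$ blocks $i$, that is, at which $\vq_i\cdot\mX_j(t)\geq\vq_i\cdot\mX_{y_i}(t)$.

\begin{lemma}\label{lem:block}
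$B_{ij}$ is a union of $O(1)$ closed intervals. They can be computed with $O(1)$ arithmetic operations, square roots and comparisons from the inner products among $\vq_i,\mD_j,\mG_j,\mD_{y_i},\mG_{y_i}$.
\end{lemma}

\textbf{NUDGE-N}. List the intervals of all the sets $B_{ij}$, giving those of $B_{ij}$ the label $i$, and sort their endpoints. The accuracy at $\gamma$ is $n_V$ minus the number of distinct labels covering $\gamma$, so Lemma~\ref{lem:sweep} returns an optimal $\gamma^*$. Output Eq.~\ref{eq:update}.

\textbf{Time Complexity}. There are $m=O(nn_V)$ intervals, and all steps other than sorting cost $O(n_Td+n_Vnd)$. Merge sort adds $O(nn_V\log(nn_V))$, which proves both bounds for real inputs. For fixed-precision inputs we sort as follows.

\begin{lemma}\label{lem:sort}
Suppose each of $m$ given numbers in $[0,4]$ is obtained from integers of absolute value $L^{O(1)}$ by $O(1)$ arithmetic operations and square roots. Then the numbers can be sorted in time $O(m+L)$.
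\end{lemma}

Before $\mD$ is normalized, the inner products in Lemma~\ref{lem:block} are integers of absolute value $L^{O(1)}$, and normalizing only divides them by square roots of such integers. So Lemma~\ref{lem:sort} applies to the endpoints. Since $m+L=O(n_Vnd+n_Td)$, Eq.~\ref{eq:time} follows.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{appx:lower}
\textbf{Setup}. Give each record one training query, so that the vectors $\mG_j$ can be chosen freely. The validation query is $\ve_3$, with label $n$. It ranks unit vectors by their latitude, the arcsine of their third coordinate. Take $\mD_n=\ve_1$ and $\mG_n=(0,\frac45,\frac35)$. Then $\theta_n=\frac\pi2$, and for $t\in[0,\frac\pi2]$ the latitude of $\mX_n(t)$ is $\phi(t)=\arcsin(\frac35\sin t)$. For $t<\frac\pi2$,
\[
0<\phi'(t)=\frac{3\cos t}{\sqrt{25-9\sin^2t}}<1,
\]
so $\phi(t)$ and $t-\phi(t)$ both increase strictly from $0$ on $[0,\frac\pi2]$.

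\textbf{Realizing Intervals}. Let $[a_j,b_j]\subseteq[0,\frac\pi2]$, $j\in[n-1]$, be arbitrary intervals. With $\vv(\alpha)=(\cos\alpha,0,\sin\alpha)$, set
\[
\mD_j=\vv(\phi(a_j)-a_j),\qquad\mG_j=\vv(\phi(b_j)).
\]
Then $\theta_j=\phi(b_j)+a_j-\phi(a_j)\in[0,b_j]$, so $\mG_j\cdot\mD_j\geq0$, and no record moves after $t=\frac\pi2$. The latitude of $\mX_j(t)$ is $\min\{t+\phi(a_j)-a_j,\;\phi(b_j)\}$. Hence, for $t\in[0,\frac\pi2]$, record $j$ blocks the query exactly when
\[
t-\phi(t)\geq a_j-\phi(a_j)\quad\text{and}\quad\phi(b_j)\geq\phi(t),
\]
that is, when $t\in[a_j,b_j]$. Choosing disjoint intervals inside $(0,\frac\pi2)$ gives $n$ components.

\textbf{Lower Bound}. \citet{benor} proved that, for absolute constants $c_1,c_2>0$, an algebraic computation tree deciding membership in a subset of $\R^k$ with $N$ connected components has depth at least $c_1\log N-c_2k$. Let $k=n-1$. Deciding whether $\vx\in\R^k$ is one of the $k!$ permutations of $(0,\dots,k-1)$ thus requires depth $\Omega(k\log k)$.

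We decide this with one call to BiMax-N and $O(k)$ further operations. Reject unless $\vx\in[0,k-1]^k$. Build the instance above with $\sin a_j=x_j/k$ and $\sin b_j=(x_j+1)/k$. By the angle addition formulas, each coordinate takes $O(1)$ arithmetic operations and square roots. Solve the instance, and accept if the query is blocked in the optimal solution. This happens exactly when the $k$ unit intervals $[x_j,x_j+1]$ cover $[0,k]$. As their total length is $k$, they cover it exactly when they tile it, that is, when $\vx$ is a permutation of $(0,\dots,k-1)$.\qed

\subsection{Proof of Technical Lemmas}\label{appx:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:sweep}}
The endpoints of the intervals and of $\Gamma$ cut $\Gamma$ into open gaps. An interval that meets a gap contains it and, being closed, contains its closure. Every point of $\Gamma$ lies in the closure of a gap, so the minimum is attained throughout some gap. Scan the endpoints from left to right, keeping for each label the number of its intervals that have started but not ended, and keeping the number of nonzero counters. Each endpoint costs $O(1)$. Once all endpoints at one position are processed, the number of nonzero counters is the number of labels covering the next gap. Return a point of the best gap.\qed

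\subsubsection{Proof of Lemma~\ref{lem:cap}}
Drop the index $j$. A unit vector at angle $s\leq t$ from $\mD$ has the form $\vx=\cos s\,\mD+\vw$, with $\vw\perp\mD$ and $\norm{\vw}=\sin s$. Since $\vg=\cos\theta\,\mD+\sin\theta\,\mZ$,
\[
\vg\cdot\vx=\cos\theta\cos s+\sin\theta\,(\mZ\cdot\vw)\leq\cos(\theta-s)\leq\cos(\theta-\min\{t,\theta\}).
\]
The first inequality is Cauchy--Schwarz. The second holds because $\min\{t,\theta\}$ is the point of $[0,t]$ nearest to $\theta$. The feasible vector $\mX(t)$ attains the bound. Conversely, equality in the second inequality forces $s=\min\{t,\theta\}$. If $\theta=0$, this gives $\vx=\mD=\mX(t)$. Otherwise $\sin\theta>0$, so equality in the first forces $\vw=\sin s\,\mZ$, and again $\vx=\mX(t)$.\qed

\subsubsection{Proof of Lemma~\ref{lem:block}}
Identify $\gamma$ with the point $(\cos t,\sin t)$ of the upper unit semicircle. The angles $\theta_j$ and $\theta_{y_i}$ cut the semicircle into at most three closed arcs. On each of them, by Eq.~\ref{eq:path}, the blocking condition reads $a\cos t+b\sin t\geq c$ for constants $a,b,c$. If $a=b=0$ or $c^2>a^2+b^2$, the condition holds everywhere or nowhere. Otherwise, equality holds on the unit circle only at
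\[
\frac{c\,(a,b)\pm\sqrt{a^2+b^2-c^2}\,(-b,a)}{a^2+b^2}.
\]
Cut the arc at those of these points that lie on it. By continuity, the condition holds exactly at these cut points and on the closures of some of the at most three pieces, which are found by testing one interior point of each.

No angle needs to be computed. We have $\cos\theta_j=\vg_j\cdot\mD_j$ when $\mG_j\neq\bm0$, and $\vq_i\cdot\mZ_j=(\vq_i\cdot\vg_j-\cos\theta_j\,\vq_i\cdot\mD_j)/\sin\theta_j$ when $\theta_j>0$, and likewise for $y_i$. These give the arcs and $a,b,c$, and Eq.~\ref{eq:angle} converts between points and budgets.\qed

\subsubsection{Proof of Lemma~\ref{lem:sort}}
Call an algebraic integer \textit{small} if it has degree $O(1)$ and all of its conjugates have modulus at most $L^{O(1)}$. Sums, differences, products and square roots of small numbers are small, with larger constants. The conjugates of a nonzero small number multiply to a nonzero integer, so its modulus is at least $L^{-O(1)}$.

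By the rules for fractions and the identity $\sqrt{\alpha/\beta}=\pm\sqrt{\alpha\beta}/\beta$, applied $O(1)$ times, the difference of two of the given numbers is a ratio of small numbers. Hence there is an integer constant $c$ such that any two distinct given numbers differ by at least $L^{-c}$. The integer keys $\lfloor L^cx\rfloor$ are therefore ordered exactly as the numbers $x$ are. They have $O(1)$ digits in base $L$, so radix sort takes time $O(m+L)$.\qed

\end{document}
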